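# Almost Every Tree-Sum Can Be Learned and Disentangled in Polynomial Time from Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of decision trees express additive structure with few splits. The theory that accompanies Fast Interpretable Greedy-Tree Sums (FIGS) assumes independent blocks of features, together with either infinite data or an oracle that supplies the trees. We show that these assumptions can be dropped when the leaf values are generic. Fix any sum of trees on $d$ binary features, with $m$ splits in total and no restriction on shape, depth or shared features. Fix any distribution under which each feature used by the trees keeps a constant amount of randomness given all the others. If the leaf values are perturbed at scale $\sigma$, a new algorithm, STEMS, reaches squared error $\epsilon$ in time polynomial in $d$, $m$, $1/\sigma$ and $1/\epsilon$. Its sample size is logarithmic in $d$, and it uses no model of the dependence. For trees of logarithmic depth it also determines exactly which features interact. When these trees use disjoint features, it returns a smallest tree-sum, with the true leaves. FIGS fails at this task with just two correlated features. For continuous features, balanced splits and depth $k$, we obtain prediction and interaction guarantees at an extra cost of $k^{O(k)}$.

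## 1. Introduction

A decision tree is easy to read, but it represents a sum of effects only by repeating subtrees, and it pays for this statistically [2]. Tan et al. [1] proposed FIGS, which grows several trees together and adds their predictions. They proved two results for regression functions that are sums over independent blocks of features. With infinite data, each FIGS tree stays within one block, a property they call *disentanglement*. Given tree structures chosen by an oracle, least squares attains fast rates. They also suggested using tree-sums to discover interactions.

These results leave a basic question open. *Can the trees be found from data, efficiently, when the features are dependent?*

Dependence matters even in a toy example. Let $x_1,x_2\in\{-1,1\}$ have mean zero and correlation $\rho$, and let $y=ax_1+bx_2$ with $|a|>|b|>0$. With infinite data, FIGS first splits on $x_1$ and leaves the residual $b(x_2-\rho x_1)$. Starting a second tree on $x_2$ decreases the impurity by $b^2(1-\rho^2)^2$. Splitting an existing leaf on $x_2$ decreases it by $b^2(1-\rho^2)/2$. So whenever $\rho^2>1/2$, FIGS reports an interaction that does not exist, for almost every $(a,b)$.

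A general algorithm also faces a computational barrier. A parity of $\log_2 m$ features is a tree with $m$ leaves, and learning it from averages of the data takes superpolynomial time [4]. A parity, however, needs exact ties among its leaf values. Following the idea of smoothed analysis [6], we let an adversary choose the trees, the leaf values and the feature distribution, and then perturb the leaf values slightly.

We introduce Stable Tree Enumeration by Marked Subsets (STEMS) and prove three results about it.

1. It learns tree-sums of any depth on dependent binary features in polynomial time, and its guarantee tolerates misspecification (Theorem 1).
2. At logarithmic depth it recovers the interactions exactly, so its output is disentangled. A version holds for continuous features (Theorem 2).
3. If the trees on binary features also use disjoint features, it recovers their leaves exactly, and so replaces the oracle (Theorem 3).

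The difficulty is adaptivity. With independent features, one can extend a rule by one feature at a time and score each extension separately. With dependent features, proxies make too many extensions look useful, and the list grows exponentially with the depth. Fitting the candidates jointly removes the proxies. But those candidates were selected using the responses, so they may cancel exactly the perturbation that we hoped to detect.

We control this by making selection stable. A list produced at resolution $\tau$ reveals a leaf value only to within about $\tau$, so it rarely cancels that value at a finer resolution. A tree with $m$ splits can have $\log m$ relevant levels. Polynomial time therefore allows us to lose only a constant factor of resolution per level. Our main technical contribution is a pruning step that achieves this.

In what follows, Sec. 2 describes STEMS, Sec. 3 covers related work, Sec. 4 states the theorems, and Sec. 5 discusses their limits. All proofs are in the Supplement.

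## 2. STEMS: Algorithm description and run-time

We observe $n$ independent copies of $(x,y)$ with $x\sim\pi$. Norms and inner products are those of $L^2(\pi)$. The algorithm is given the number of splits $m$, a depth $k$, an accuracy $\epsilon$, a failure probability $\delta$, and the constants of the model in Sec. 4, in particular an overlap $\alpha$ and a perturbation scale $\sigma$. Set

$$\gamma=\alpha/2,\qquad p=\alpha^k,\qquad \delta_1=\frac{\delta}{20m},\qquad T=\lceil\log_{4/3}(2^k/\delta_1)\rceil,$$

$$\tau_t=2^{-18t}\,\frac{\delta_1\sigma\sqrt p}{m},\qquad \Lambda=\frac{30d}{\tau_T^2}.$$

We describe the population version, whose input is a function $f\in L^2(\pi)$. The sample version replaces $f$ by $y$ and expectations by sample averages.

**Templates.** A *template* assigns to each feature $j$ and level $\ell\le k$ a test $b_j^\ell\in\{0,1\}$ that depends only on $x_j$. For binary features, we draw $a$ uniformly from $\{0,1\}^d$ and put $b_j^\ell=\mathbf 1\{x_j=a_j\}$. Sec. S3 gives the templates for continuous features. A set $A$ of $\ell$ features then stands for a rule

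$$b_A=\prod_{j\in A}b_j^\ell,\qquad \phi_A=\frac{b_A}{\sqrt{\max(\mathbb E b_A,\,p)}}.$$

**Pruning.** Let $\mathcal C$ be a family of $\ell$-element sets. A *core* is a subset $S$ of some member of $\mathcal C$. Its *weight*, and its *mass* under $\beta\in\mathbb R^{\mathcal C}$, are

$$w(S)=\gamma^{|S|}(1-\gamma)^{\ell-|S|},\qquad \mu_S(\beta)=\sum_{A\in\mathcal C,\ A\supseteq S}|\beta_A|.$$

The subsets of any $A\in\mathcal C$ have total weight 1. Call a core *popular* if it lies in more than $|\mathcal C|/\Lambda$ members of $\mathcal C$. Let $H_\tau$ be Huber's function, equal to $u^2/2$ for $|u|\le\tau$ and to $\tau|u|-\tau^2/2$ otherwise.

> **Algorithm 1.** $\mathrm{Prune}(\mathcal C,\tau)$
>
> 1. Minimize the convex function
> $$\mathcal Q(\beta)=\tfrac12\Big\|f-\sum_A\beta_A\phi_A\Big\|^2+\sum_S w(S)\,H_\tau(\mu_S(\beta)).$$
> At the minimizer, put $z_S=\min(\mu_S(\beta),\tau)$.
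> 2. Mark each core $S$ independently with probability $1-\exp(-w(S)z_S^2/\tau^2)$.
> 3. Keep $A\in\mathcal C$ if (i) its popular subsets have total weight above $1/6$, or (ii) it contains a marked core that is not popular.

**Growing.** The search extends the surviving sets by one feature and prunes them at a finer resolution.

> **Algorithm 2.** $\mathrm{Grow}(\ell,t)$
>
> 1. If $\ell=0$, return $\{\emptyset\}$. Otherwise, if $t=0$, return the empty family.
> 2. Let $\mathcal P$ be the union of 30 independent runs of $\mathrm{Grow}(\ell-1,t-1)$.
> 3. Put $\mathcal C=\{A\cup\{j\}:A\in\mathcal P,\ j\notin A\}$.
> 4. Return the union of $\mathrm{Prune}(\mathcal C,\tau_t)$ and an independent run of $\mathrm{Grow}(\ell,t-1)$.

**The full procedure.** Draw $\lceil\omega^{-1}\log(1/\delta_1)\rceil$ templates, where $\omega=2^{-k}$ for binary features. For each template and each $\ell\le k$, run $\mathrm{Grow}(\ell,T)$ independently $\lceil20\log(1/\delta_1)\rceil$ times. Let $\mathcal L$ be the union of the outputs. Then fit a sum of rules greedily, using only boxes on the feature sets in $\mathcal L$ (Sec. S4). Each box is a one-path tree. Sec. S5 adds tests that discard spurious interactions and reassemble the trees.

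**Run-time analysis.** One run makes at most $31^T$ pruning calls, with $T=O(k+\log(m/\delta))$. The lists have polynomial expected size, and each call is a convex program solved to inverse-polynomial accuracy. We count arithmetic operations. The exponents are large, and we make no claim of practicality.

## 3. Related work and its connections to STEMS

For worst-case trees, the best general bound is $d^{O(\log m)}$ [3]. Polynomial time is ruled out for statistical-query algorithms [4] and, for arbitrary distributions, under lattice assumptions [5].

Polynomial time is known in several average-case models with *independent* features. These include randomly perturbed product distributions [7, 8] and random trees under the uniform distribution [9]. Perturbed coefficients were used for sparse polynomials in [10]. Learning one feature at a time along a "staircase" is studied in [11], and for greedy trees in [12]. All of these rely on an orthogonal product basis. Kalai and Teng [7] asked for results beyond product distributions.

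For *dependent* features, the closest results are the following.

- Awasthi, Feldman and Kanade [13] learn logarithmic-depth trees under the same overlap condition as ours, which they call local smoothness. Their learner queries the function at points of its choice.
- Chandrasekaran and Klivans [14] use only random examples. They learn functions of $O(\log d)$ features in total, under Markov random fields with logarithmic degree and perturbed external fields.
- Low-degree regression extends to several dependent models [15], but regression at logarithmic degree takes quasi-polynomial time.
- CART is consistent for additive models under dependence, at a logarithmic rate [16].

We know of no published polynomial-time algorithm for generic tree-sums from random examples under overlap alone. We perturb the function and leave the distribution arbitrary. Our theorems therefore do not imply those of [7, 8, 14], which allow worst-case leaf values.

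Several ingredients have a history. Extending selected rules by one feature goes back to MARS [17] and to hierarchical interaction selection [18]. Interaction recovery by random forests, with independent features, is analyzed in [19]. Stability as a remedy for adaptivity comes from adaptive data analysis [20, 21]. Our use of it resembles Le Cam's theorem that superefficiency is confined to a small set of parameters [22]. Lemma 9 is a robust variant of Shearer's projection inequality [23]. The penalty on cores, and its analysis in Lemmas 4 and 8, appear to be new.

## 4. Theoretical investigations

**Generative model.** Fix $K$ tree structures with $m$ splits in total, each with at least one split. They have at most $2m$ leaves. Identify a node $v$ with its box, and write $F(v)$ for the set of features on its path. Given leaf values $\theta$, the tree-sum is

$$f_\theta=\sum_{\text{leaves }v}\theta_v\mathbf 1_v=f_1+\dots+f_K.$$

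The leaf values are random, with $|\theta_v|\le1$ and, for some $\sigma\le1$,

$$\mathrm{TV}(\theta,\theta+u)\le\|u\|_1/\sigma\quad\text{for every vector }u.\tag{1}$$

Here TV is the total variation distance between the laws. For example, (1) holds if the $\theta_v$ are independent and uniform on arbitrary intervals of length $\sigma$.

Given $\theta$, we assume $|y|\le1$ and

$$\mathbb E[y\mid x]=f^*(x)=g(x)+f_\theta(x).$$

The function $g$ is arbitrary and represents misspecification. The trees, $\pi$ and $g$ are fixed before $\theta$ is drawn. The response may be binary. We consider two kinds of features.

- **Setting B.** Here $x\in\{0,1\}^d$, and no path tests a feature twice. Feature $j$ has *overlap* $\alpha$ if $\alpha\le\Pr(x_j=1\mid x_{-j})\le1-\alpha$ almost surely.
- **Setting C.** Here $x\in[0,1]^d$, and the conditional density of each $x_j$ given $x_{-j}$ lies in $[1/\kappa,\kappa]$. Thresholds are arbitrary and features may repeat on a path, but each child keeps at least a fraction $\lambda$ of the side being split. We put $\alpha=\lambda/(2\kappa)$.

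Overlap allows strong dependence. It holds for Markov random fields with bounded local fields at any temperature, and for mixtures of them. It also holds for *any* distribution whose bits are then flipped independently with probability $\alpha$.

Throughout, $\epsilon,\delta\in(0,1/2]$. The constant $C$ depends only on $\alpha$, or on $\kappa$ and $\lambda$. Probabilities are over $\theta$, the sample and the algorithm.

**STEMS learns tree-sums of any depth.** Let $\Gamma\in[1,m]$ be a known upper bound on $\sum_{i}\|f_i\|^2$. The choice $\Gamma=m$ is always valid.

**Theorem 1 (Polynomial-time learning).** *In Setting B, suppose that every feature used by some tree has overlap $\alpha$. Put $N=m/(\sigma\epsilon\delta)$. With probability at least $1-\delta$, STEMS uses at most $N^C\log(2d)$ samples and $(Nd)^C$ time, and returns a tree-sum $\hat f$ with*

$$\|\hat f-f^*\|^2\le\|g\|^2+\epsilon.$$

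*This tree-sum has at most $C\,m\,\Gamma\epsilon^{-1}\log(m/\epsilon)$ splits.*

**STEMS performs disentanglement.** Let $\mathcal I$ be the family of nonempty sets of features that occur together on some root-to-leaf path. These are the main effects and interactions of the model.

**Theorem 2 (Exact recovery of interactions).** *Suppose that $g=0$ and that the trees have depth at most $k$. Assume either Setting B with overlap $\alpha$ for all features, or Setting C. Put*

$$N=\frac{m\,2^k}{\sigma\epsilon\delta}\ \text{ in Setting B},\qquad N=\frac{m\,(2k)^k}{\sigma\epsilon\delta}\ \text{ in Setting C}.$$

*With probability at least $1-\delta$, STEMS uses at most $N^C\log(2d)$ samples and $(Nd)^C$ time, and returns $\mathcal I$ exactly. It also returns a tree-sum $\hat f$ with $\|\hat f-f^*\|^2\le\epsilon$, each tree of which uses only features from a single member of $\mathcal I$.*

**STEMS replaces the oracle.** The last result concerns trees on disjoint blocks of features, as in [1], but the blocks may now be dependent.

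**Theorem 3 (Recovery of the trees).** *In Setting B of Theorem 2, suppose also that different trees use disjoint features. With the same probability and resources, STEMS returns $K$ trees with exactly the true leaves, and hence $m$ splits. Almost surely, no tree-sum with fewer splits equals $f^*$.*

This is complete disentanglement in the sense of [1]. On the event of Theorem 3, least squares on the returned trees is identical to least squares on the true ones.

## 5. Discussion

For generic leaf values and logarithmic depth, the additive components of a tree-sum on binary features can be separated in polynomial time under overlap alone. Several limits remain.

**Assumptions.** The sample version of STEMS uses the data only through averages, so by [4] some perturbation is needed. Some overlap is needed for Theorems 2 and 3, since a feature cannot be distinguished from its exact copy. We do not know whether Theorem 1 needs overlap.

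**Model size.** When trees share features, we do not recover a smallest representation.

**Continuous features.** The factor $k^{O(k)}$ comes from guessing thresholds. The time is polynomial in $d$ for $k=O(\log d/\log\log d)$ when the other parameters are polynomial. Removing this factor is open.

**Practice.** It would be useful to know whether a simpler randomized form of FIGS has the stability that our proof uses.

## References

1. Y. S. Tan, C. Singh, K. Nasseri, A. Agarwal, J. Duncan, O. Ronen, M. Epland, A. Kornblith, B. Yu. Fast interpretable greedy-tree sums. arXiv:2201.11931.
2. Y. S. Tan, A. Agarwal, B. Yu. A cautionary tale on fitting decision trees to data from additive models. arXiv:2110.09626.
3. A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. *Inform. Comput.* 82 (1989).
4. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC* (1994).
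5. G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.
6. D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM* 51 (2004).
7. A. Kalai, S.-H. Teng. Decision trees are PAC-learnable from most product distributions. arXiv:0812.0933.
8. A. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. *FOCS* (2009).
9. J. Jackson, R. Servedio. Learning random log-depth decision trees under uniform distribution. *SIAM J. Comput.* 34 (2005).
10. M. Kocaoglu, K. Shanmugam, A. Dimakis, A. Klivans. Sparse polynomial learning and graph sketching. *NIPS* (2014).
11. E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler, D. Nagaraj. The staircase property. *NeurIPS* (2021).
12. Y. S. Tan, J. Klusowski, K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
13. P. Awasthi, V. Feldman, V. Kanade. Learning using local membership queries. arXiv:1211.0996.
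14. G. Chandrasekaran, A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764.
15. G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109.
16. J. Klusowski, P. Tian. Large scale prediction with decision trees. arXiv:2104.13881.
17. J. Friedman. Multivariate adaptive regression splines. *Ann. Statist.* 19 (1991).
18. N. Hao, H. H. Zhang. Interaction screening for ultrahigh-dimensional data. *JASA* 109 (2014).
19. M. Behr, Y. Wang, X. Li, B. Yu. Provable Boolean interaction recovery from tree ensemble obtained via random forests. *PNAS* 119 (2022).
20. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC* (2015).
21. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC* (2016).
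22. L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1 (1953).
23. F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A* 43 (1986).
24. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML* (2013).

---

# Supplement

Sec. S1 analyzes one pruning step, and Sec. S2 follows one path through the recursion. Both concern the population version with a fixed template. Sec. S3 passes to random leaf values and finite samples. Secs. S4 and S5 prove the theorems. Sec. S6 contains two helper lemmas, whose proofs use none of the other results.

## S1. One pruning step

Let $V$ be a set of $\ell$ features and let $\psi\in L^2(\pi)$. Call $(V,\psi)$ *admissible* if

$$\Pr(b_j^\ell=0\mid x_{-j})\ge\alpha\ \text{ for all }j\in V,\qquad \mathbb E b_V\ge p,\qquad \|\psi-\phi_V\|\le\tfrac1{10}.$$

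In particular, $\|\psi\|\le2$.

**Lemma 4 (Pruning).** *Fix $\mathcal C$ and $\tau\le1$.*

*(a) The outputs of Prune on $f$ and $f'$ are within total variation distance $\|f-f'\|/(2\tau)$.*

*(b) The expected size of the output is at most $|\mathcal C|\,\|f\|^2/(\Lambda\tau^2)+X$, where*
$$X=(24d^2)^{64/\gamma}+(2^{k+4}\Lambda)^{2/\gamma}.$$

*(c) Let $V\in\mathcal C$, let $(V,\psi)$ be admissible, and fix $f$. There is a set $\mathcal B\subset\mathbb R$ of diameter at most $20\tau$ such that, for every $c\notin\mathcal B$, Prune on $f+c\psi$ keeps $V$ with probability at least $0.15$.*

*Proof.* Write $\Phi\beta=\sum_A\beta_A\phi_A$ and $\|z\|_w^2=\sum_Sw(S)z_S^2$. A minimizer $\beta$ exists because $\mu_\emptyset(\beta)=\|\beta\|_1$. Let $r=f-\Phi\beta$, and note that $z_S=H_\tau'(\mu_S(\beta))$.

Take any $\beta'$, and write $\mu'_S$ and $z'_S$ for the corresponding quantities. Each $\mu_S$ is convex, and $H_\tau$ is increasing on $[0,\infty)$. Hence, for $s\in[0,1]$,

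$$\mathcal Q(\beta)\le \mathcal Q(\beta+s(\beta'-\beta))\le\tfrac12\|r-s\Phi(\beta'-\beta)\|^2+\sum_Sw(S)H_\tau\big((1-s)\mu_S+s\mu_S'\big),$$

with equality at $s=0$. Differentiating at $s=0$ gives

$$\langle r,\Phi(\beta'-\beta)\rangle\le\sum_Sw(S)z_S(\mu_S'-\mu_S).\tag{2}$$

Changing a single coordinate of $\beta$ by $\pm1$ in (2) yields

$$|\langle r,\phi_A\rangle|\le\tau\qquad(A\in\mathcal C).\tag{3}$$

Since $H_\tau$ is convex with a 1-Lipschitz derivative,

$$H_\tau(\mu'_S)\ge H_\tau(\mu_S)+z_S(\mu'_S-\mu_S)+\tfrac12(z'_S-z_S)^2.$$

Together with (2), this gives

$$\mathcal Q(\beta')-\mathcal Q(\beta)\ge\tfrac12\|z'-z\|_w^2.\tag{4}$$

In particular, $z$ does not depend on the choice of minimizer.

Now let $\beta'$ be a minimizer for another input $f'$, and let $\Delta$ denote differences. Adding the two instances of (2) gives

$$\langle\Delta r,\Phi\Delta\beta\rangle\ge\sum_Sw(S)\,\Delta z_S\,\Delta\mu_S\ge\|\Delta z\|_w^2.$$

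Since $\Delta r+\Phi\Delta\beta=\Delta f$, it follows that

$$\|\Delta z\|_w\le\tfrac12\|\Delta f\|,\qquad \|\Delta r\|^2\le\langle\Delta r,\Delta f\rangle.\tag{5}$$

*(a)* The marks are functions of independent Poisson variables with means $w(S)z_S^2/\tau^2$. The Hellinger affinity of two such product laws is $\exp(-\|\Delta z\|_w^2/(2\tau^2))$. Squared total variation is at most one minus the squared affinity. Therefore

$$\mathrm{TV}\le\|\Delta z\|_w/\tau,\tag{6}$$

and (5) proves (a).

*(b)* We have $\frac12\|z\|_w^2\le\mathcal Q(\beta)\le\mathcal Q(0)=\frac12\|f\|^2$. So the expected number of marked cores is at most $\|f\|^2/\tau^2$. Under rule (ii), each keeps at most $|\mathcal C|/\Lambda$ sets. By double counting, there are at most $2^\ell\Lambda$ popular cores. Lemma 9 then shows that rule (i) keeps at most $X$ sets.

*(c)* Call $S\subseteq V$ *light at $c$* if $z_S<\tau$ for the input $f+c\psi$. Let $\mathcal B$ be the set of $c$ at which the light subsets have total weight above $2/3$.

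Suppose that $c\notin\mathcal B$ and that rule (i) does not keep $V$. The subsets of $V$ that are neither light nor popular then have weight at least $1/6$. One of them is marked with probability at least $1-e^{-1/6}>0.15$.

It remains to bound the diameter of $\mathcal B$. Take $c,c'\in\mathcal B$ with $D=c'-c\ge20\tau$. By (3) and (5),

$$\|\Delta r\|^2\le2\tau D+D\|\Delta r\|/10,$$

so $\|\Delta r\|\le\sqrt{2\tau D}+D/10$. Hence the function

$$h=D\phi_V-\Phi\Delta\beta=\Delta r-D(\psi-\phi_V)$$

satisfies $\|h\|\le\sqrt{2\tau D}+D/5$.

Let $\xi_S$ be the functionals of Lemma 8. If $S$ is light at both $c$ and $c'$, then

$$|\xi_S(\Phi\Delta\beta)|\le\mu_S+\mu_S'<2\tau,$$

and so $\xi_S(h)\ge D-2\tau$. Such $S$ have total weight above $1/3$. Lemma 8 therefore gives $(D-2\tau)/\sqrt3\le\|h\|$, that is,

$$D\le2\tau+\sqrt{6\tau D}+0.35D\le(0.1+0.548+0.35)D<D.$$

This is a contradiction. ∎

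## S2. Following one path

Let $V_1\subset\dots\subset V_q$ with $|V_i|=i$ and $q\le k$, and put $V_0=\emptyset$. Suppose that each $(V_i,\psi_i)$ is admissible. Let $s_{\ell,t}(f)$ be the probability that $\mathrm{Grow}(\ell,t)$ on input $f$ outputs a family containing $V_\ell$.

**Proposition 5 (A perturbed path survives).** *Fix any $f\in L^2(\pi)$. Let $c_1,\dots,c_q$ be independent, with $c_i$ uniform on $[0,2^{-8-i}\tau_0]$. Then*

$$\Pr_c\Big\{s_{q,T}\Big(f+\sum_ic_i\psi_i\Big)<\tfrac1{20}\Big\}\le2^q(3/4)^T.$$

*Proof.* **Stability of the recursion.** The outputs of $\mathrm{Grow}(\ell,t)$ on $f$ and $f'$ satisfy

$$\mathrm{TV}\le\|f-f'\|/\tau_t.\tag{7}$$

This is trivial if $\ell=0$ or $t=0$. Otherwise, couple the 31 recursive calls by induction, and then couple the pruning step by Lemma 4(a). The resulting constant is $31/\tau_{t-1}+1/(2\tau_t)\le1/\tau_t$.

Regard $s_{\ell,t}$ as a function of $c\in\mathbb R^q$. Step 4 of Grow gives $s_{\ell,t+1}\ge s_{\ell,t}$. Say that a box in $\mathbb R^q$ has *type* $(\ell,t)$ if its $i$-th side has length

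$$2^{-9}\,\tau_t\,2^{-|i-\ell-1|}.$$

Call it *good* if $s_{\ell,t}\ge1/20$ throughout. The support of $c$ is a good box of type $(0,0)$.

**One step.** Let $Z$ be a good box of type $(\ell,t)$, with $\ell<q$ and $t<T$. We show that

$$s_{\ell+1,t+1}\ge0.075\quad\text{on at least half of }Z.\tag{8}$$

Fix every coordinate except $u=c_{\ell+1}$, which ranges over an interval $U$ of length $2^{-9}\tau_t$. Let $P_u$ be the law of the family $\mathcal P$ formed in $\mathrm{Grow}(\ell+1,t+1)$, and fix $u_0\in U$. Goodness and (7) give

$$P_{u_0}(V_\ell\in\mathcal P)\ge1-0.95^{30}\ge\tfrac34,\qquad \mathrm{TV}(P_u,P_{u_0})\le30\cdot2\cdot2^{-9}\le\tfrac18.$$

If $V_\ell\in\mathcal P$, then $V_{\ell+1}\in\mathcal C$. In that case Lemma 4(c) provides an exceptional set $\mathcal B(\mathcal P)$ of values of $u$, of diameter at most $20\tau_{t+1}$. Otherwise put $\mathcal B(\mathcal P)=\emptyset$.

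Under the single law $P_{u_0}$, Fubini's theorem gives

$$\frac1{|U|}\int_UP_{u_0}\big(u\in\mathcal B(\mathcal P)\big)\,du\le\frac{20\tau_{t+1}}{2^{-9}\tau_t}\le\frac1{16}.$$

By Markov's inequality, the integrand is at most $1/8$ on at least half of $U$. For these $u$,

$$s_{\ell+1,t+1}\ge0.15\,P_u\big(V_\ell\in\mathcal P,\ u\notin\mathcal B(\mathcal P)\big)\ge0.15\big(\tfrac34-\tfrac18-\tfrac18\big)=0.075.$$

Integrating over the other coordinates proves (8).

**Subdivision.** Cut each side of $Z$ into $2^{17}$ equal parts. The sides of each small box add up to at most $6\cdot2^{-9}\tau_{t+1}$. By (7), $s_{\ell+1,t+1}$ varies on such a box by at most $12\cdot2^{-9}<0.025$.

A small box that meets the set in (8) therefore has $s_{\ell+1,t+1}\ge1/20$ throughout. Cutting each of its sides into one or four parts divides it into good boxes of type $(\ell+1,t+1)$. Halving the sides of any other small box divides it into good boxes of type $(\ell,t+1)$. The first kind covers at least half of $Z$.

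**Conclusion.** We claim that, in a good box of type $(\ell,t)$, the proportion of points with $s_{q,T}<1/20$ is at most $2^{q-\ell}(3/4)^{T-t}$. The proportion is zero if $\ell=q$, and the bound is trivial if $t=T$. Otherwise, backward induction on $t$ bounds it by

$$\big(\tfrac12\,2^{q-\ell-1}+\tfrac12\,2^{q-\ell}\big)(3/4)^{T-t-1}=2^{q-\ell}(3/4)^{T-t}.$$

Take $(\ell,t)=(0,0)$. ∎

## S3. The search finds every leaf

Let $N$ be as in Theorem 2. We call a quantity *polynomial* if it is at most $N^C$; this excludes any dependence on $d$.

For $\zeta>0$, let $\mathcal E$ be the event that the sample averages of $\mathbf 1_B$ and $y\mathbf 1_B$ are within $\zeta$ of their means, for every box $B$ on at most $3k$ features. These boxes cut out at most $(d(n+1)^2+1)^{3k}$ subsets of the sample. By symmetrization and Hoeffding's inequality, whenever $1/\zeta$ is polynomial, $n=N^C\log(2d)$ samples give $\Pr(\mathcal E)\ge1-\delta/10$. We choose $\zeta$ small enough for the finitely many requirements below.

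**Proposition 6 (Search).** *Assume Setting C, or Setting B with overlap for the features used by the trees. With probability at least $1-0.7\delta$, the event $\mathcal E$ holds, the search ends in time $(Nd)^C$, and $\mathcal L$ contains $F(v)$ for every leaf $v$ of depth at most $k$.*

*Proof.* Fix such a leaf, and let $q=|F(v)|$. Let $v_i$ be the deepest node on its path that involves exactly $i$ features, and put $V_i=F(v_i)$. Say that a template *fits* $v$ if, for each $i\le q$, the set $V_i$ and the function

$$\psi_i=\mathbf 1_{v_i}\big/\sqrt{\mathbb E b_{V_i}}$$

form an admissible pair.

**Templates in Setting B.** With probability at least $\omega=2^{-k}$, the point $a$ lies in $v$. Then $b_{V_i}=\mathbf 1_{v_i}$, and overlap shows that the template fits.

**Templates in Setting C.** Put $\eta=\lambda/(400k\kappa^2)$ and $Q=\lceil4/(\lambda\eta)\rceil$. Let $G$ be the grid of multiples of $1/Q$ in $[-1,2]$.

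For each feature $j$, independently, draw a number $e_j\in\{1,\dots,k\}$ with $\Pr(e_j=e)\ge2^{-e}$. Then draw $e_j$ independent uniform triples $(i,a,a')\in\{1,\dots,k\}\times G\times G$.

To define $b_j^\ell$, start from the interval $[0,1]$ and apply, in order, the triples with $i\le\ell$. Each replaces the current interval $[u,u']$ by

$$[u+a(u'-u),\ u+a'(u'-u)]\cap[0,1].$$

An empty interval stays empty. The test $b_j^\ell$ is membership in the final interval.

Assign one triple to each split on the path to $v$, taking $i$ to be the number of features used up to and including that split. We choose $a,a'$ so that the current interval $\tilde U$ and the true side $U$ always satisfy $|U\triangle\tilde U|\le\eta|U|$. This is possible by induction. The next side $U'\subset U$ has length at least $\lambda|U|$, and it lies in $[-1,2]$ in the coordinates of $\tilde U$. Rounding its two endpoints costs at most

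$$2|\tilde U|/Q\le4|U'|/(\lambda Q)\le\eta|U'|.$$

There are at most $k$ splits, so the features in $F(v)$ receive exactly these triples with probability at least $\omega=(2k|G|^2)^{-k}$. Note that $1/\omega$ is polynomial.

On this event, let $\tilde v_i=\{b_{V_i}=1\}$. Replace the sides of $v_i$ by those of $\tilde v_i$ one at a time. Each replacement changes the box on a set of probability at most $\kappa^2\eta$ times that of the current box. Hence

$$\pi(v_i\triangle\tilde v_i)\le\big((1+\kappa^2\eta)^k-1\big)\pi(v_i)\le\pi(v_i)/200.$$

This gives $\pi(\tilde v_i)\ge\frac12(\lambda/\kappa)^k\ge p$ and $\|\psi_i-\phi_{V_i}\|\le1/10$. Each side of $\tilde v_i$ on a feature in $V_i$ has length at most $1-\lambda/2$, so the corresponding test fails with conditional probability at least $\alpha$. The template therefore fits.

**Random leaf values.** Consider the population version on $f^*$. Some template fits $v$, except with probability $\delta_1$. Condition on the templates, which are independent of $\theta$, and take one that fits.

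Each $\mathbf 1_{v_i}$ is a sum of leaf indicators. So adding $\sum_i c_i\psi_i$ to $f^*$, with $c$ as in Proposition 5, amounts to shifting $\theta$ by a vector of $\ell_1$ norm at most

$$2m\cdot2^{-8}\tau_0/\sqrt p\le\sigma\delta_1.$$

By (1), this changes the law of $\theta$ by at most $\delta_1$ in total variation. Applying Proposition 5 for each fixed $\theta$ gives

$$\Pr_\theta\{s_{q,T}(f^*)<1/20\}\le2\delta_1.$$

Outside this event, the repeated runs all miss $V_q=F(v)$ with probability at most $\delta_1$. Summing over the leaves, the total failure probability is at most $2m\cdot4\delta_1=0.4\delta$.

**List sizes.** Let $M_t$ be the largest expected output size of $\mathrm{Grow}(\ell,t)$ over $\ell$. A pruning call at time $t$ has $\mathbb E|\mathcal C|\le30dM_{t-1}$. Since $\|f^*\|\le1$ and $\Lambda\tau_t^2\ge30d$, Lemma 4(b) gives

$$M_t\le2M_{t-1}+X,\qquad\text{so}\qquad M_T\le2^T(1+X)\le(Nd)^C.$$

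The total number of calls is polynomial. By Markov's inequality, the total number of candidates is at most $(Nd)^C$, except with probability $\delta/10$.

**Finite samples.** Any population minimizer satisfies $w(\emptyset)H_\tau(\|\beta\|_1)\le1/2$. Since $w(\emptyset)\ge2^{-k}$, it lies in the $\ell_1$ ball of radius $M=2^k/\tau$. The sample version minimizes its objective over this ball to accuracy $\zeta$. A subgradient method does so in time polynomial in $N$ and $|\mathcal C|$.

On $\mathcal E$, the sample versions of $\langle\phi_A,\phi_{A'}\rangle$ and $\langle f^*,\phi_A\rangle$ are accurate to $2\zeta/p^2$, simultaneously for all templates and sets. After dropping their constant terms, the two objectives thus differ on the ball by at most $3M^2\zeta/p^2$. The computed point has population excess at most $7M^2\zeta/p^2$.

By (4) and (6), for every input family $\mathcal C$, the sample and population pruning steps are within total variation distance

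$$4\cdot2^k\sqrt\zeta\,/(p\tau_T^2).$$

For a polynomial $1/\zeta$, all the calls can therefore be coupled, except with probability $\delta/10$. The failure probabilities add up to $0.4\delta+3\delta/10$. ∎

## S4. Proof of Theorem 1

The last stage is the Frank–Wolfe algorithm. We use its standard guarantee [24]: when minimizing squared distance to a point over a convex hull of diameter $D$, it is within $4D^2/(R+2)$ of the minimum after $R$ steps. Each step adds at most one atom.

**Lemma 7 (Greedy fit).** *Let $\mathcal A$ be a finite family of boxes, each on at most $k$ features. Let $M\ge1$ and $\zeta\le p'\le1$. Suppose that $h=\sum_{B\in\mathcal A}a_B\mathbf 1_B$ satisfies $\sum_B|a_B|\sqrt{\pi(B)}\le M$ and uses only boxes with $\pi(B)\ge p'$. On $\mathcal E$, $R$ Frank–Wolfe steps produce a combination $\hat f$ of at most $R$ boxes, with coefficients of $\ell_1$ norm at most $2M/\sqrt{p'}$, such that*

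$$\|\hat f-f^*\|^2\le\|h-f^*\|^2+\frac{64M^2}{R}+\frac{16M^2\zeta}{p'}.$$

*Proof.* Write $\hat\pi$ for the empirical distribution. Starting from zero, minimize the empirical squared error over the convex hull of the functions

$$\pm2M\,\mathbf 1_B\big/\sqrt{\max(\hat\pi(B),p')},\qquad B\in\mathcal A.$$

This hull has empirical diameter at most $4M$. It contains $h$, because $\max(\hat\pi(B),p')\le2\pi(B)$ for every box that $h$ uses.

Each member $h'$ of the hull has coefficients of $\ell_1$ norm at most $2M/\sqrt{p'}$. On $\mathcal E$, the quantity $\|h'\|^2-2\langle f^*,h'\rangle$ is therefore within $8M^2\zeta/p'$ of its sample version. Apply this to $h$ and $\hat f$, and use the Frank–Wolfe bound. ∎

*Proof of Theorem 1.* Choose $k=O(\alpha^{-1}\log(m/\epsilon))$ so that

$$2m(1-\alpha)^{k/2}\le\frac{\epsilon}{10m}.$$

Then $2^k\le(m/\epsilon)^C$, so the resources in Proposition 6 have the stated form.

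Let $h$ be the part of $f_\theta$ contributed by leaves of depth at most $k$. Every deeper leaf has probability at most $(1-\alpha)^k$, so $\|f_\theta-h\|\le\epsilon/(10m)$. Since $\|g\|\le1+m\le2m$,

$$\|h-f^*\|^2\le\|g\|^2+\epsilon/2.$$

Let $\mathcal A$ consist of all boxes obtained by fixing the features of a set in $\mathcal L$. On the event of Proposition 6, it contains every leaf used by $h$. Each of these has probability at least $p$. By Cauchy–Schwarz,

$$\sum_v|\theta_v|\sqrt{\pi(v)}\le\sqrt{2m\Gamma}=:M.$$

Apply Lemma 7 with $p'=p$, $R=\lceil256M^2/\epsilon\rceil$ and $\zeta\le\epsilon p/(64M^2)$. The error is at most $\|g\|^2+\epsilon$. Each of the $R$ boxes is a tree with at most $k$ splits, which gives the size bound. ∎

## S5. Proofs of Theorems 2 and 3

We first note a consequence of (1). Suppose that every line parallel to the $v$-th axis meets a Borel set $W$ in a set of diameter at most $u$. Then

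$$\Pr(\theta\in W)\le2\sqrt{u/\sigma}.\tag{9}$$

Indeed, add to $\theta_v$ an independent uniform variable on $[0,\sqrt{u\sigma}]$. This changes the law by at most $\sqrt{u/\sigma}$, and the new vector lies in $W$ with probability at most $\sqrt{u/\sigma}$.

*Proof of Theorem 2.* We work on the event of Proposition 6.

**An accurate preliminary fit.** For any $\epsilon'$ with $1/\epsilon'$ polynomial, we can compute a combination $\tilde f$ of boxes with $\|\tilde f-f^*\|\le\epsilon'$ and with coefficients of polynomial $\ell_1$ norm. In Setting B, apply Lemma 7 with $h=f^*$, $M=2m$ and $p'=p$.

In Setting C, let $\mathcal A$ consist of the dyadic boxes of volume at least $2^{-J}$ that constrain only features from one set in $\mathcal L$. There are at most $2^{2J+k}$ of them for each set, and each has probability at least $p'=\kappa^{-k}2^{-J}$.

Expand the indicator of an interval into its dyadic martingale differences under Lebesgue measure. The term at level $i\ge0$ is a combination of at most four dyadic intervals of length $2^{-i}$, with coefficients in $[-1,1]$. Multiply these expansions over the sides of a leaf. For each multi-index $\mathbf i$, we obtain at most $4^k$ boxes, each of probability at most $\kappa^k2^{-|\mathbf i|}$.

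Let $h$ retain the terms with $|\mathbf i|\le J$, for all leaves. Summing geometric series gives

$$\sum_B|a_B|\sqrt{\pi(B)}\le2mC^k,\qquad \|h-f^*\|\le2mC^k2^{-J/4}.$$

Lemma 7, with $J=O(k+\log(m/\epsilon'))$, now gives $\tilde f$.

**A test for interactions.** Let $E_j$ average a function over $x_j$ with respect to the uniform measure. Put $D_j=\mathrm{Id}-E_j$ and $D_S=\prod_{j\in S}D_j$.

In both settings, the conditional law of $x_j$ has density at least $\alpha$ with respect to the uniform measure. Jensen's inequality gives $\|E_jh\|^2\le\|h\|^2/\alpha$. Hence

$$\|D_Sh\|\le(1+\alpha^{-1/2})^k\,\|h\|\qquad(|S|\le k).\tag{10}$$

If a nonempty set $S$ is not in $\mathcal I$, then $D_S$ annihilates every leaf indicator, so $D_Sf^*=0$.

If $S\subseteq F(v)$ for a leaf $v$, then $D_S\mathbf 1_v\ge\alpha^k$ on $v$, so $\|D_S\mathbf 1_v\|\ge\alpha^{2k}$. With the other leaf values fixed, the set of $\theta_v$ for which $\|D_Sf^*\|\le u$ therefore has diameter at most $2u\alpha^{-2k}$. Apply (9) and sum over the at most $2m2^k$ members of $\mathcal I$. For some $u$ with $1/u$ polynomial, and except with probability $\delta/10$,

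$$\|D_Sf^*\|>u\quad\text{for all }S\in\mathcal I.$$

By (10), we can choose $\epsilon'$ so that $\|D_S(\tilde f-f^*)\|\le u/8$ for all $|S|\le k$. The number $\|D_S\tilde f\|^2$ is a linear combination of probabilities of boxes on at most $2k$ features, with coefficients of polynomial $\ell_1$ norm. On $\mathcal E$, for a polynomial $1/\zeta$, the sample version of $\|D_S\tilde f\|$ is thus accurate to $u/8$.

Retain the nonempty subsets $S$ of members of $\mathcal L$ for which this sample version exceeds $u/2$. The retained family is exactly $\mathcal I$.

Finally, repeat the fit with $\mathcal I$ in place of $\mathcal L$ and with $\epsilon'=\sqrt\epsilon$. Every resulting tree uses features from one member of $\mathcal I$. ∎

*Proof of Theorem 3.* **The blocks.** Form a graph on the features appearing in $\mathcal I$, whose edges are the pairs in $\mathcal I$. The root feature of a tree lies on all its paths, and different trees share no feature. So the connected components are exactly the feature sets of the $K$ trees.

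**The leaves.** By (9), except with a further probability $\delta/10$, all leaf values differ pairwise by at least some $u$ with $1/u$ polynomial.

Fix a component $I$. Consider a box $B$ obtained by fixing the features of a set $S\in\mathcal I$ with $S\subseteq I$. If $B$ lies inside a leaf of the corresponding tree, then $\mathbf 1_BD_jf^*=0$ for every $j\in I\setminus S$.

Otherwise, $B$ contains two points that differ in one feature $j\in I\setminus S$ and lie in different leaves $v,v'$ of that tree. Fix the features in $S\cup F(v)\cup F(v')$ as in the first point. On the resulting sub-box of $B$, we have $|D_jf^*|=|\theta_v-\theta_{v'}|/2$. Hence

$$\|\mathbf 1_BD_jf^*\|\ge\alpha^{3k/2}u/2.$$

As in the previous proof, the sample version of $\|\mathbf 1_BD_j\tilde f\|$ distinguishes the two cases. This computation involves boxes on at most $3k$ features. We thus determine which of the boxes $B$ lie inside a leaf. Every leaf is itself one of these boxes, so the leaves are exactly the maximal ones.

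**The trees.** If a partition generated by a tree has at least two parts, some feature is fixed in every part but not in their union; the root feature is an example. Split on any such feature. No part is cut. On each side, the parts are again generated by a tree, namely the old tree with the value of that feature substituted. Recursion produces a tree with exactly the given leaves, and hence the same number of splits.

**Minimality.** A tree-sum structure with $m'$ splits spans a space of dimension at most $m'+1$. The true structure spans a space of dimension exactly $m+1$, because its trees use disjoint features.

So for each of the finitely many structures with $m'<m$, the vectors $\theta$ for which it represents $f_\theta$ form a proper linear subspace. Such a subspace omits some coordinate direction, so it has probability zero by (9). ∎

## S6. Helper lemmas

The first lemma detects the rule $V$ through each of its subsets. It transfers Parseval's identity from a product measure to $\pi$ by a pointwise comparison.

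**Lemma 8 (Functionals attached to cores).** *Let $|V|=\ell$ and $\mathbb Eb_V\ge p$, and suppose that $\Pr(b_j^\ell=0\mid x_{-j})\ge\alpha$ for all $j\in V$. There are linear functionals $\xi_S$ on $L^2(\pi)$, indexed by $S\subseteq V$, such that*

$$\sum_{S\subseteq V}w(S)\,\xi_S(h)^2\le\|h\|^2,\qquad \xi_S(\phi_V)=1,\qquad 0\le\xi_S(\phi_A)\le\mathbf 1\{S\subseteq A\}$$

*for every $h\in L^2(\pi)$ and every $\ell$-element set $A$.*

*Proof.* Write the vector $b=(b_j^\ell)_{j\le d}$ as $(u,u')$, where $u$ contains the coordinates in $V$. Let $\pi_b$ be its law. For any set $A$, put $P(A)=\Pr(b_j^\ell=1\text{ for all }j\in A)$.

Changing a coordinate in $V$ from 1 to 0 multiplies $\pi_b$ by at least $\alpha/(1-\alpha)\ge\gamma/(1-\gamma)$. Let $\nu$ be the product measure on $\{0,1\}^V$ under which each coordinate is 0 with probability $\gamma$. Then

$$\pi_b(u,u')\ge(1-\gamma)^{-\ell}\,\nu(u)\,\pi_b(\mathbf 1,u').\tag{11}$$

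Given $h$, define

$$\bar h(u)=\sum_{u'}\frac{\pi_b(\mathbf 1,u')}{P(V)}\ \mathbb E\big[h\mid b=(u,u')\big].$$

By (11), every term with nonzero weight is well defined. Jensen's inequality and (11) give

$$\|h\|^2\ge P(V)(1-\gamma)^{-\ell}\,\mathbb E_\nu\bar h^2.$$

Let $\partial_j$ be the value at $u_j=1$ minus the value at $u_j=0$, and let $\partial_S=\prod_{j\in S}\partial_j$. Parseval's identity for $\nu$ reads

$$\mathbb E_\nu\bar h^2=\sum_{S\subseteq V}\big(\gamma(1-\gamma)\big)^{|S|}\,(\mathbb E_\nu\partial_S\bar h)^2.$$

The first claim therefore holds for

$$\xi_S(h)=\sqrt{P(V)}\,(1-\gamma)^{|S|-\ell}\,\mathbb E_\nu\partial_S\bar h.$$

For $h=b_A$, we have $\bar h(u)=\frac{P(A\cup V)}{P(V)}\prod_{j\in A\cap V}u_j$. Writing $e=|V\setminus A|$, we obtain

$$\xi_S(b_A)=\mathbf 1\{S\subseteq A\}\,\frac{P(A\cup V)}{\sqrt{P(V)}}\,(1-\gamma)^{-e}.$$

Taking $A=V$ gives $\xi_S(\phi_V)=1$. In general, $P(A\cup V)\le P(V)$, and

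$$P(A\cup V)\le P(A)(1-\alpha)^e\le P(A)(1-\gamma)^{2e}.$$

The geometric mean of these two bounds gives $\xi_S(b_A)\le\sqrt{P(A)}$, which proves the last claim. ∎

The second lemma shows that few sets can be built largely from popular cores.

**Lemma 9 (Counting sets by their random subsets).** *Let $\mathcal F$ be a family of $\ell$-element subsets of $\{1,\dots,d\}$, and let $\mathcal D$ be any family of sets. Suppose that for each $A\in\mathcal F$, retaining each element of $A$ independently with probability $\gamma$ gives a member of $\mathcal D$ with probability at least $1/6$. Then*

$$|\mathcal F|\le\max\big\{(24d^2)^{64/\gamma},\ (16|\mathcal D|)^{2/\gamma}\big\}.$$

*Proof.* Assume that $L=\log|\mathcal F|>0$. Draw $A=\{a_1<\dots<a_\ell\}$ uniformly from $\mathcal F$. Let $p_i$ be the conditional probability of the observed $a_i$ given $a_1,\dots,a_{i-1}$, and put $\iota_i=-\log p_i$. Then $\sum_i\iota_i=L$.

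Independently, let $R$ contain each position with probability $\gamma$. Put $A_R=\{a_i:i\in R\}$ and $Y=\sum_{i\in R}\iota_i$.

For fixed $R$ and $S$,

$$\mathbb E\big[e^Y\mathbf 1\{A_R=S\}\big]\le1.$$

Indeed, the left side is the sum of $\prod_{i\notin R}p_i$ over the members of $\mathcal F$ whose entries at the positions in $R$ are prescribed. Summing out the positions from last to first gives at most 1. Markov's inequality now yields

$$\Pr(A_R\in\mathcal D,\ Y\ge\gamma L/2)\le|\mathcal D|\,e^{-\gamma L/2}.$$

Put $M=\log(24d^2)$. Each $a_i$ has at most $d$ possible values, so

$$\Pr\big(\max_i\iota_i>M\big)\le\ell d\,e^{-M}\le\tfrac1{24}.$$

Given an $A$ with $\max_i\iota_i\le M$, the variable $Y$ has mean $\gamma L$ and variance at most $\gamma ML$. By Chebyshev's inequality, $\Pr(Y<\gamma L/2\mid A)\le4M/(\gamma L)$. Combining the three bounds,

$$\frac16\le\Pr(A_R\in\mathcal D)\le\frac1{24}+\frac{4M}{\gamma L}+|\mathcal D|\,e^{-\gamma L/2}.$$

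One of the last two terms is at least $1/16$. Hence either $L\le64M/\gamma$ or $L\le(2/\gamma)\log(16|\mathcal D|)$. ∎
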